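# Learning k-Simple Belief Networks with an Optimal Number of Low-Order Independence Tests

Claude

*Autonomous unpublished manuscript*

A belief network is simple when the parents of each node are marginally independent. De Campos and Huete proved that such a network on $n$ variables can be recovered with $O(n^3)$ independence tests of order zero and one, in time $O(n^4)$. We extend their theorem to every order and determine how many tests it requires. Call a directed acyclic graph $k$-simple if each parent of a node can be made independent of the remaining parents by conditioning on fewer than $k$ variables. Neither the number of parents nor the size of the sets separating nonadjacent nodes is bounded. For every fixed $k$, we recover these graphs with $O(n^{k+1})$ tests of order at most $k$. We also prove that no smaller order suffices, and that $\Omega(n^{k+1})$ tests are necessary under any fixed bound on the order. The case $k=1$ is that of simple graphs, for which both the number of tests and the running time fall to the optimal $O(n^2)$.

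## I. INTRODUCTION

A belief network describes a set of variables through a directed acyclic graph (dag), whose missing arcs express conditional independence relationships.[1] One way to learn the graph is to test such relationships and look for a dag that explains the answers.[2] The cost depends on the number of tests and on their *order*, that is, the size of the conditioning set. The order matters especially, since the data needed by a test on discrete variables generally grow exponentially with it.

Both costs can be reduced if the type of graph is known beforehand. Geiger, Paz, and Pearl[3] studied *simple graphs*, in which any two parents of a node are marginally independent. They recover these graphs with $O(n^2)$ tests, some of order $n-2$. De Campos and Huete[4] showed that, for models isomorphic to a simple graph, $O(n^3)$ tests of order zero and one are enough. Two nonadjacent nodes of a simple graph may need $n-2$ variables to be separated, so their algorithm has to discard links without ever observing the corresponding independence.

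Other work on low-order learning is of three kinds. The first assumes that small separating sets exist, either exactly, as when the number of parents is bounded,[2,5] or approximately, as when correlations decay along long trails.[6] The second admits all dags and describes what the tests of order at most $k$ reveal about them. This is done by Wienöbst and Liśkiewicz[7] and by Kocaoglu,[8] with $O(n^{k+2})$ tests. Their output covers every dag compatible with the answers, and it can retain quadratically many false links even when the hidden graph is simple (see Section V). The third, due to Shiragur, Zhang, and Uhler[9] and Franquesa Monés, Zhang, and Uhler,[10] searches only over small sets but adds to them a whole initial part of the graph. It economizes on the number of tests and leaves their order unbounded. To our knowledge, the theorem of Ref. 4 has been neither extended to higher orders nor improved in its number of tests.

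This article does both. We introduce the $k$-simple graphs, an increasing sequence of classes that starts with the simple graphs and eventually contains every dag. The main result, Theorem 1, recovers a $k$-simple graph with $O(n^{k+1})$ tests of order at most $k$, however many parents its nodes have. Theorem 3 shows that the order and the number of tests are both optimal.

Section II fixes the notation and states the known results that we use. Section III defines $k$-simple graphs, and Section IV gives the independence properties from which an ordering of the nodes and their parent sets can be obtained. Section V contains the algorithm and the lower bounds. Section VI deals with models that are not known to be $k$-simple, and Section VII mentions some open questions. The proofs are collected in the Appendix.

## II. PRELIMINARIES

Let $U$ be a set of $n$ variables. A *dependency model* $M$ assigns a truth value to each statement $I(X|Z|Y)$, "$X$ is independent of $Y$ given $Z$," for disjoint $X,Y,Z\subseteq U$. We write $x$ for $\{x\}$. A *test* asks for the value of $I(a|Z|b)$, where $a$ and $b$ are single variables, and its *order* is $|Z|$. In time bounds a test counts as one step. The integer $k\ge 1$ is fixed, and asymptotic constants may depend on it.

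**DEFINITION 1 (d-separation).** *A trail in a dag is open given $Z$ if each of its head-to-head nodes is in $Z$ or has a descendant in $Z$, and its other inner nodes are outside $Z$. The statement $I(X|Z|Y)$ holds in the dag if no trail between $X$ and $Y$ is open given $Z$.*

Two dags, or a dag and a model, are *isomorphic* (Markov equivalent) if they satisfy the same statements. A model isomorphic to some dag is *dag-isomorphic*. A dag is an *I-map* of a model if all its statements hold in the model.

We write $\Pi(y)$ for the parent set of $y$, and call $\Pi(y)\cup y$ the *family* of $y$. The set $An(X)$ consists of $X$ and the ancestors of its nodes. A set $B$ is *ancestral* if $An(B)=B$. For such a set, $G[B]$ is the induced subgraph of the dag $G$. Its *moral graph* $\Gamma(B)$ is the undirected graph on $B$ that joins two nodes whenever they lie together in the family of a node of $B$. A *v-structure* is a connection $a\to c\leftarrow b$ with $a$ and $b$ nonadjacent.

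We use the following published results.

- **(F1)** $I(X|Z|Y)$ holds in a dag if, and only if, $Z$ separates $X$ from $Y$ in $\Gamma(An(X\cup Y\cup Z))$.[11]
- **(F2)** If $v\neq y$ is neither a parent nor a descendant of $y$, then $I(y|\Pi(y)|v)$.[1]
- **(F3)** Two dags are isomorphic exactly when they have the same adjacencies and the same v-structures.[12]
- **(F4)** Call an arc $x\to y$ *covered* if $\Pi(y)=\Pi(x)\cup x$. Reversing a covered arc gives an isomorphic dag. If $H$ is an I-map of $G$, some sequence of dags leads from $G$ to $H$, each step adding an arc or reversing a covered arc.[13] When $G$ and $H$ are isomorphic they have equally many arcs, so only reversals occur.
- **(F5)** Let $M$ be dag-isomorphic, and fix a topological ordering of a dag $H$. If in $M$ each node is independent of its other predecessors given its parents in $H$, then $H$ is an I-map of $M$.[1]

If $B\subseteq B'$ are ancestral, then $\Gamma(B)$ is a subgraph of $\Gamma(B')$. Thus (F1) has two consequences for an ancestral set $B$. A statement about variables of $B$ has the same value in $G$ as in $G[B]$, and

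$$X,Y\subseteq B\ \text{ and }\ I(X|Z|Y)\quad\Longrightarrow\quad I(X|Z\cap B|Y).\tag{1}$$

## III. k-SIMPLE GRAPHS: DEFINITIONS AND BASIC RESULTS

In a simple graph, each parent of a node is independent of the other parents without any conditioning. We relax this by allowing a small conditioning set, which may change from one arc to another.

**DEFINITION 2 ($k$-Simple Graph).** *A screen for an arc $x\to y$ is a set $Z\subseteq U\setminus\{x,y\}$ such that*
$$I\big(x\,\big|\,Z\,\big|\,\Pi(y)\setminus(Z\cup x)\big).$$
*A dag is $k$-simple if each of its arcs has a screen with fewer than $k$ nodes.*

The 1-simple graphs are exactly the simple graphs. We call a node *light* if it has at most $k$ parents, and *heavy* otherwise. The set $\Pi(y)\setminus x$ is always a screen, so the definition restricts only the arcs into heavy nodes.

As an example, take a network in three layers: risk factors, diseases, and findings. Suppose that each disease has fewer than $k$ risk factors as parents, while a finding may have any number of diseases as parents. This network is $k$-simple, because $\Pi(x)$ is a screen for every arc leaving a disease $x$. It fails to be simple as soon as two diseases share a risk factor and a finding.

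**PROPOSITION 1.** *Let $x\to y$ be an arc of a dag, and let $P=\Pi(y)$. The following statements are equivalent:*

1. *The arc has a screen with fewer than $k$ nodes.*
2. *For some $Z\subseteq An(P)\setminus x$ with $|Z|<k$, the component of $x$ in $\Gamma(An(P))-Z$ contains no other node of $P$.*
3. *After the arc is deleted, $x$ and $y$ are d-separated by fewer than $k$ nodes.*

*Every set $Z$ as in statement 2 is a screen.*

A set as in statement 2 will be called a *proper screen*. The next result shows that being $k$-simple depends only on the independence relationships of the graph.

**PROPOSITION 2.** *A dag isomorphic to a $k$-simple graph is $k$-simple.*

Simple graphs are usually defined through pairs of parents, and one might try to generalize them by asking only that every two parents have a small separating set. No bounded order can recover the resulting class.

**PROPOSITION 3.** *For every $m\ge1$ there are two nonisomorphic dags on $2m+2$ nodes that agree on all tests of order less than $m$, and in which any two parents of a node are d-separated by a single node.*

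## IV. INDEPENDENCE RELATIONSHIPS IN k-SIMPLE GRAPHS

Throughout this section $G$ is a $k$-simple graph. We first look for a topological ordering, and then for the parents of a node among its predecessors.

**DEFINITION 3 (Rank).** *The rank $r(y)$ is the number of pairs $(\{a,b\},Z)$, with $|Z|<k$ and with $a,b,y$ distinct and outside $Z$, such that*
$$I(a|Z|b),\qquad \neg I(a|Z|y),\qquad \neg I(b|Z|y).$$

This pattern of three statements is the one used to direct edges in Ref. 7, and related patterns are shown to pass from a node to its descendants in Refs. 9 and 10. Nodes are ordered by their marginal dependences in Refs. 14 and 15. What $k$-simplicity adds is the strict inequality below.

**PROPOSITION 4.** *For every arc $x\to y$ we have $r(x)\le r(y)$. If $y$ is heavy, then $r(x)<r(y)$.*

Sorting by rank therefore places every heavy node after all its parents, using only tests of order less than $k$. Ties will be broken by removing light nodes one at a time. The removal follows the idea of Dor and Tarsi[16] and of the recursive method of Mokhtarian et al.,[17] but it has to work with tests of order at most $k$.

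**DEFINITION 4 (Detachable Node).** *Let $B$ be ancestral. A node $y\in B$ is detachable from $B$ if it is light and childless in some dag isomorphic to $G[B]$.*

**PROPOSITION 5.** *Let $B$ be ancestral, and let $y$ have maximum rank in $B$. Let $C\subseteq B\setminus y$ be a set of at most $k$ nodes that contains all the neighbors of $y$ in $G[B]$. Then $y$ is detachable from $B$ and has $C$ as its set of neighbors if, and only if:*

- *(D1) no node of $C$ is d-separated from $y$ by at most $k$ nodes of $B$;*
- *(D2) $I(y|C|v)$ holds for every $v\in B\setminus(C\cup y)$; and*
- *(D3) no two nodes of $C$ are d-separated by a set of at most $k$ nodes of $B$ that contains $y$.*

Knowing the ordering does not yet give the parents of a heavy node $y$, since a predecessor $x$ may be dependent on $y$ given every small set without being adjacent to it. We decide the matter by testing the neighbors of $x$ against $y$. The next two criteria extend Proposition 4 of Ref. 4, according to which a node of a simple graph separates its parents from its children. The first serves to discard the nodes that are not ancestors of $y$. Fix an arbitrary numbering of $U$.

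**DEFINITION 5.** *A set $Z\subseteq U\setminus\{x,y\}$ certifies $x$ for $y$ if $\neg I(x|Z|y)$ and, in addition, either $\Pi(x)\subseteq Z$ or $I(p|Z\cup x|y)$ holds for the first node $p$ of $\Pi(x)\setminus Z$.*

**PROPOSITION 6.** *Let $B$ be an ancestral set that contains $\Pi(y)$ but not $y$, and let $x\in B$ have no child in $B$. Then $x\in\Pi(y)$ if, and only if, some $Z\subseteq B\setminus x$ with $|Z|<k$ certifies $x$ for $y$.*

The second criterion selects the parents among the ancestors. It is needed because, when $k\ge2$, one parent may be an ancestor of another.

**PROPOSITION 7.** *Let $B=An(\Pi(y))$. For each $Z\subseteq B$ with $|Z|<k$, let $F_Z$ consist of one spanning tree of each component of $\Gamma(B)-Z$. A node $x\in B$ is a parent of $y$ if, and only if, for some such $Z$ not containing $x$,*
$$\neg I(x|Z|y)\quad\text{and}\quad I(v|Z\cup x|y)\ \text{ for every neighbor } v \text{ of } x \text{ in } F_Z.\tag{2}$$

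A forest has fewer than $n$ edges. For a given $Z$, condition (2) can thus be checked for all nodes $x$ together with fewer than $3n$ tests.

## V. THE LEARNING ALGORITHM

The following procedure finds a candidate set $C$ for Proposition 5 and checks it.

**Procedure Detach$(y,B)$**

1. Set $C=B\setminus y$.
2. For each $W\subseteq B\setminus y$ with $|W|\le k$, go through the nodes $v\in C\setminus W$. If $I(y|W|v)$ holds, delete $v$ from $C$. At the first negative answer, pass to the next $W$.
3. If $|C|\le k$ and (D1)–(D3) hold, return $C$. Otherwise report failure.

The recovery algorithm builds a list of the nodes from last to first, and then builds a graph $H$ from first to last. In step 3, parents, children, and moral graphs are read from the part of $H$ already built. All arbitrary choices follow the fixed numbering of $U$.

**Recovery Algorithm: KS1**

1. Perform all tests of order less than $k$, and compute the ranks.
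2. Start with $B=U$ and an empty list. While $B\ne\varnothing$:
   - (a) Let $L$ be the set of nodes of maximum rank in $B$, and set $Q=L$.
   - (b) While $Q\neq\varnothing$, take a node $y$ out of $Q$ and call Detach$(y,B)$. If a set $C$ is returned, delete $y$ from $B$ and $L$, put $y$ at the front of the list, and add $C\cap L$ to $Q$.
   - (c) Delete the remaining nodes of $L$ from $B$, and put them at the front of the list.
3. For each node $y$, in the order of the list:
   - (a) Let $B$ be the set of predecessors of $y$.
   - (b) Visit the nodes $x\in B$ from last to first. Delete $x$ from $B$ if it has no child in $B$ and no $Z\subseteq B\setminus x$ with $|Z|<k$ certifies it for $y$.
   - (c) For each $Z\subseteq B$ with $|Z|<k$, compute $F_Z$, and put $x\to y$ in $H$ for every $x\in B\setminus Z$ that satisfies (2).
4. Return $H$.

**THEOREM 1.** *Let $M$ be a dependency model that agrees with a $k$-simple graph $G$ on all tests of order at most $k$. Then KS1 returns a dag isomorphic to $G$. It performs $O(n^{k+1})$ tests, all of order at most $k$, and runs in time $O(n^{k+2})$. For $k=1$, a variant of KS1 runs in time $O(n^2)$.*

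To illustrate the algorithm, let $k=2$ and $U=\{a,b,c,x,y,z\}$. Let $a$ and $c$ have no parents, and let $\Pi(b)=\{a\}$, $\Pi(x)=\Pi(y)=\{a,b,c\}$, and $\Pi(z)=\{x,y\}$. This graph is 2-simple but not simple, and three nodes are needed to separate $x$ from $y$. The independences of order less than two are $I(a|\varnothing|c)$, $I(b|\varnothing|c)$, $I(a|b|c)$, and $I(b|a|c)$. Hence $a,b,c$ have rank 0 and $x,y,z$ have rank 4. In the first round $z$ is detached, and $x$ and $y$ are removed in step 2(c). One possible final list is $a,b,c,x,y,z$.

Now consider step 3 for $y$. No set with fewer than two nodes certifies $x$, because its three parents are all adjacent to $y$. So $x$ is discarded, although no test has found it independent of $y$. Next, $c$ is certified by $\varnothing$, $b$ is certified by $\{a\}$, and $a$ stays because it has the child $b$. In step 3(c), the sets $\{b\}$, $\{a\}$, and $\varnothing$ show that $a$, $b$, and $c$, respectively, are parents of $y$.

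Theorem 1 gives the following criterion, whose case $k=1$ is Theorem 3 of Ref. 4.

**THEOREM 2.** *Two $k$-simple graphs are isomorphic if, and only if, they agree on all tests of order at most $k$.*

Neither the order nor the number of tests can be improved, even by adaptive randomized algorithms.

**THEOREM 3.** *Let $t\ge0$, $n\ge t+k+2$, and $N=n-t-1$. Suppose that an algorithm uses only tests of order at most $t$, and recovers each $k$-simple graph on $n$ nodes, up to isomorphism, with probability at least $2/3$. Then $t\ge k$, and on some simple graph its expected number of tests is at least*
$$\frac{N\binom{N-1}{k}}{6\binom{t}{k}}.$$
*For fixed $t$ this is $\Omega(n^{k+1})$.*

Some comments on efficiency follow.

- For simple graphs, the $O(n^3)$ tests and $O(n^4)$ time of Ref. 4 both become $O(n^2)$. This is the number of tests of Ref. 3, with the order lowered from $n-2$ to one.
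- There are $\Theta(n^{k+2})$ tests of order at most $k$, and KS1 performs only a fraction $O(1/n)$ of them.
- Some restriction on the graph is indispensable. Let $k+1$ parentless nodes point to all the other nodes. This graph is simple, and adding any acyclic set of arcs among the other nodes changes no test of order at most $k$ (see the proof of Theorem 3). A method that must allow for every compatible dag[7,8] has to keep these $\binom{n-k-1}{2}$ links, whereas KS1 removes them all.

## VI. DETECTING k-SIMPLE GRAPH ISOMORPHISMS

Suppose now that the model is known only to be dag-isomorphic. Whatever answers it receives, KS1 stops with a dag after $O(n^{k+1})$ tests and $O(n^{k+2})$ time. It remains to check that dag, as algorithm CH2 of Ref. 4 does for simple graphs.

**Recovery Algorithm: KS2**

1. Run KS1, obtaining a list and a dag $H$.
2. Reject if $H$ is not $k$-simple.
3. Reject if some test of order less than $k$ found two adjacent nodes of $H$ independent.
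4. For each node $y$ and each predecessor $v\notin\Pi_H(y)$, reject if $\neg I(y|\Pi_H(y)|v)$.
5. Return $H$.

Step 2 takes time $O(n^{k+2})$ by statement 2 of Proposition 1. Only step 4 makes new tests. There are at most $\binom n2$ of them, and their order exceeds $k$ only at heavy nodes of $H$.

**PROPOSITION 8.** *Let $M$ be dag-isomorphic. Then KS2 returns a graph if, and only if, $M$ is isomorphic to a $k$-simple graph. The graph returned is isomorphic to $M$.*

Unlike recovery, detection cannot do without high-order tests.

**PROPOSITION 9.** *For $n\ge k+2$ there are two dags on $n$ nodes that agree on all tests of order less than $n-2$, of which one is simple and the other is not isomorphic to any $k$-simple graph.*

## VII. CONCLUDING REMARKS

The recovery of simple graphs from tests of order zero and one is the first case of a general theorem. If the ends of each arc can be separated by fewer than $k$ nodes once that arc is deleted, then tests of order at most $k$ determine the graph within its class, and $\Theta(n^{k+1})$ of them are necessary and sufficient. No bound is needed on the sets that separate nonadjacent nodes. When $k$ is unknown, running KS2 for $k=1,2,\dots$ finds its least value together with the graph.

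Several questions remain. For $k\ge2$, our bound on the running time exceeds the number of tests by a factor of $n$. We have assumed that the low-order tests are answered correctly, and have not studied sampling errors. Finally, we do not claim that the $k$-simple graphs form a maximal class recoverable at order $k$, although Propositions 3 and 9 limit the ways in which it can be enlarged.

## APPENDIX

**Proof of Proposition 1.** By (1), the intersection of a screen with $An(P)$ is again a screen. So in statement 1 we may restrict attention to sets $Z\subseteq An(P)\setminus x$. For such a set, the variables of $I(x|Z|P\setminus(Z\cup x))$ generate the ancestral set $An(P)$. By (F1), $Z$ is a screen exactly when the component of $x$ in $\Gamma(An(P))-Z$ contains no other node of $P$. This proves the equivalence of 1 and 2, and the last assertion.

Let $G'$ be the dag without the arc. The ancestral set generated by $\{x,y\}$ in $G'$ is $An(P)\cup y$. By (1), in statement 3 we may again assume $Z\subseteq An(P)\setminus x$. The moral graph of $An(P)\cup y$ in $G'$ is $\Gamma(An(P))$ together with all edges within $(P\setminus x)\cup y$. A path from $x$ can use one of these additional edges only after reaching $P\setminus x$, and every node of $P\setminus x$ is joined to $y$. Hence $Z$ separates $x$ from $y$ in this graph exactly when the condition in 2 holds. ■

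**Proof of Proposition 2.** By (F4), it suffices to consider the reversal of one covered arc $x\to y$ in a $k$-simple graph. Each node of $\Pi(x)$ is a parent of $y$ adjacent to $x$, so it belongs to every screen for this arc. Thus $|\Pi(x)|\le k-1$ and $|\Pi(y)|\le k$. The reversal exchanges the numbers of parents of $x$ and $y$, so both are light afterwards. Every other node keeps its parents, and the arcs into it keep their screens because the d-separation statements do not change. ■

**Proof of Proposition 3.** Let $G_1$ consist of the paths $x\to q_i\to p_i\to y$, for $1\le i\le m$. Let $G_2$ be $G_1$ with the arc $x\to y$ added. Only $y$ can have several parents. In both dags, (F2) shows that $q_i$ separates $p_i$ from $x$ and from each other $p_j$. The dags are not isomorphic, by (F3).

Consider a test $I(a|Z|b)$ with $|Z|<m$. If it does not involve $y$, the answers agree, since $U\setminus y$ is ancestral and induces the same subgraph in both dags. Otherwise (F1) refers to the moral graphs of the whole dags. These differ only in the edges from $x$ to $y$ and to the nodes $p_j$.

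If $x\in Z$, those edges are irrelevant. If $x\notin Z$, choose $i$ with $q_i,p_i\notin Z$. In the moral graph of $G_1$, the node $p_i$ is joined to $y$ and to every other $p_j$. Each additional edge with both ends outside $Z$ can therefore be replaced by a path that begins with $x,q_i,p_i$ and avoids $Z$. So the answers agree again. ■

**Proof of Proposition 4.** Let $(\{a,b\},Z)$ be counted by $r(x)$, and put $D=An(\{a,b\}\cup Z)$. By (F1), there are paths avoiding $Z$ from $a$ to $x$ in $\Gamma(An(\{a,x\}\cup Z))$ and from $b$ to $x$ in $\Gamma(An(\{b,x\}\cup Z))$. If $x$ were in $D$, both paths would lie in $\Gamma(D)$, contradicting $I(a|Z|b)$. Hence $x\notin D$, and its child $y$ is outside $\{a,b\}\cup Z$.

The graph $\Gamma(An(\{a,y\}\cup Z))$ contains the first path and the edge between $x$ and $y$. Therefore $\neg I(a|Z|y)$, and in the same way $\neg I(b|Z|y)$. Every pair counted by $r(x)$ is thus counted by $r(y)$.

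Now let $y$ be heavy, and let $Z$ be a screen for $x\to y$ with $|Z|<k$. Since $|Z\cup x|\le k$, there is a parent $q$ of $y$ outside $Z\cup x$. We have $I(x|Z|q)$, and both $x$ and $q$ are adjacent to $y$. So $(\{x,q\},Z)$ is counted by $r(y)$. It is not counted by $r(x)$, because it involves $x$. ■

**Proof of Proposition 5.** *Necessary condition.* Take a dag isomorphic to $G[B]$ in which $y$ is childless. Its parents there are the nodes of $C$. Condition (D1) holds because adjacent nodes are never separated, and (D2) follows from (F2). Condition (D3) holds because $a\to y\leftarrow b$ is open given any set containing $y$.

*Sufficient condition.* We work in $G[B]$. The node $y$ is light, as its parents lie in $C$. By Proposition 4, all descendants of $y$ in $B$ have maximum rank. Each of them therefore has a parent of its own rank, and is light by the same proposition. We make three observations.

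1. *Every $v\in C$ is adjacent to $y$.* Otherwise, by (F2), $v$ and $y$ are separated by $\Pi(v)$ if $v$ is a descendant of $y$, and by $\Pi(y)$ if it is not. In either case the set has at most $k$ nodes, against (D1).
2. *There is no v-structure $y\to c\leftarrow q$.* We would have $c\in C$ and, by the first observation, $q\notin C$. This gives $\neg I(y|C|q)$, against (D2).
3. *Any two nonadjacent nodes $a,b\in C$ are both parents of $y$.* Let $b$ be the later one in a topological ordering. If they are not both parents of $y$, then $b$ is a child of $y$, and so it is light. By (F2), $\Pi(b)$ separates $a$ from $b$. It contains $y$, against (D3).

Direct all the edges at $y$ towards $y$. The result is a dag with the same adjacencies, in which $y$ is light and childless. By the third observation the v-structures with middle node $y$ are unchanged, and by the second so are all the others. By (F3), $y$ is detachable. ■

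Propositions 6 and 7 rest on the following lemma.

**LEMMA 1.** *Let $P=\Pi(y)$, $v\in An(P)$, and $W\subseteq An(P)\setminus v$.*

- *(a) $I(v|W|y)$ holds if, and only if, the component of $v$ in $\Gamma(An(P))-W$ contains no node of $P$.*
- *(b) If $Z$ is a proper screen for $x\to y$, and $v\notin Z$ is a neighbor of $x$ in $\Gamma(An(P))$, then $I(v|Z\cup x|y)$.*

*Proof.* The ancestral set generated by $\{v,y\}\cup W$ is $An(P)\cup y$. Its moral graph is $\Gamma(An(P))$ together with all edges within $P\cup y$. A path from $v$ to $y$ stays in $\Gamma(An(P))$ until it first meets $P$, and every node of $P$ is joined to $y$. Now (F1) gives (a).

For (b), let $K$ be the component of $x$ in $\Gamma(An(P))-Z$. It contains $v$, and $K\cap P=\{x\}$. The component of $v$ in $\Gamma(An(P))-(Z\cup x)$ lies in $K\setminus x$, so (a) applies. ■

**Proof of Proposition 6.** *Necessary condition.* Let $x\in\Pi(y)$, and let $Z$ be a proper screen for $x\to y$. Then $Z\subseteq B\setminus x$, and $\neg I(x|Z|y)$ holds by adjacency. Every $p\in\Pi(x)\setminus Z$ satisfies $I(p|Z\cup x|y)$ by Lemma 1(b). So $Z$ certifies $x$.

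*Sufficient condition.* Let $x\notin\Pi(y)$, and let $Z\subseteq B\setminus x$ satisfy $\neg I(x|Z|y)$. Put $D=An(\{x,y\}\cup Z)$, which is contained in $B\cup y$. There is a path from $x$ to $y$ in $\Gamma(D)-Z$. Since $x$ has no child in $D$, the second node $q$ of this path is a parent of $x$. In particular $\Pi(x)\not\subseteq Z$.

Any $p\in\Pi(x)\setminus Z$ either equals $q$ or is joined to $q$ in $\Gamma(D)$. Hence $p$ is connected to $y$ in $\Gamma(D)-(Z\cup x)$. The ancestral set generated by $\{p,x,y\}\cup Z$ is again $D$, so $\neg I(p|Z\cup x|y)$. Thus $Z$ does not certify $x$. ■

**Proof of Proposition 7.** *Necessary condition.* If $x$ is a parent of $y$, any proper screen for $x\to y$ satisfies (2), by adjacency and Lemma 1(b).

*Sufficient condition.* Let $x$ not be a parent of $y$, and suppose that $\neg I(x|Z|y)$. By Lemma 1(a), the component of $x$ in $\Gamma(B)-Z$ contains a parent $p$ of $y$, and $p\ne x$. Let $v$ be the second node of the path from $x$ to $p$ in $F_Z$. The part of this path from $v$ to $p$ avoids $Z\cup x$. Lemma 1(a) gives $\neg I(v|Z\cup x|y)$, so (2) fails. ■

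Two more lemmas prepare the proof of Theorem 1.

**LEMMA 2.** *Let $B$ be ancestral in a dag $G$. Replacing $G[B]$ by a dag isomorphic to it yields a dag isomorphic to $G$.*

*Proof.* No arc enters $B$ from outside, so no directed cycle is created. The adjacencies do not change. A v-structure with its middle node in $B$ lies entirely in $B$, and these v-structures are preserved by (F3). The nodes outside $B$ keep their parents, so the other v-structures are preserved too. The claim follows from (F3). ■

**LEMMA 3.** *Let $B$ be ancestral in a $k$-simple graph $G$, and let $y$ have maximum rank in $B$. Then* Detach$(y,B)$ *succeeds exactly when $y$ is detachable from $B$, and in that case it returns the neighbors of $y$ in $G[B]$. On any input it uses $O(n^k)$ tests and time.*

*Proof.* A neighbor of $y$ is never deleted from $C$. So, if the procedure succeeds, Proposition 5 shows that $y$ is detachable and that $C$ is its set of neighbors.

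Conversely, let $y$ be detachable, with set of neighbors $W_0$. Then $|W_0|\le k$. By (F2), applied in a dag where $y$ is childless, $I(y|W_0|v)$ holds for all $v\in B\setminus(W_0\cup y)$. When step 2 reaches $W=W_0$, it therefore reduces $C$ to $W_0$. Step 3 then succeeds by Proposition 5.

In step 2, each set $W$ receives at most one negative answer, and each positive answer deletes a node. With $C$ stored as a linked list, this step costs $O(n^k)$. When $|C|\le k$, conditions (D1), (D2), and (D3) cost $O(n^k)$, $O(n)$, and $O(n^{k-1})$, respectively. ■

**Proof of Theorem 1.** Every test made by KS1 has order at most $k$, so we may assume that $M$ is isomorphic to $G$. We are also free to replace $G$ by an isomorphic dag. The new dag is $k$-simple by Proposition 2, and ranks and detachability depend only on the independence statements.

*The ordering.* We show that step 2 preserves the following property.

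> (J) For a suitable choice of $G$, the set $B$ is ancestral, and each listed node has all its parents in $B$ or earlier in the list.

Property (J) holds at the start. Suppose that Detach$(y,B)$ returns $C$. By Lemmas 3 and 2, we can modify $G$ inside $B$ so that $y$ has no child in $B$ and $\Pi(y)=C$. Moving $y$ to the front of the list then preserves (J).

We claim next that, between iterations of step 2(b), no node of $L\setminus Q$ is detachable from $B$. This is true when $Q=L$, and by Lemma 3 it remains true after a failed call. Suppose that a call removes $y$ and returns $C$, and that some $w\notin C$ is detachable from $B\setminus y$. Apply Lemma 2 to the ancestral subset $B\setminus y$ of $G[B]$, making $w$ light and childless within $B\setminus y$. Since $w$ is not a parent of $y$, it is then childless in $B$. So $w$ was already detachable from $B$. Only nodes of $C$ can thus become detachable, and those in $L$ are put into $Q$. This proves the claim.

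Consequently no node of $L$ is detachable when step 2(c) is reached. Suppose that some node of $L$ has a child in $B$. Follow arcs from it inside $B$, ending with an arc $p\to w$ such that $w$ has no child in $B$. By Proposition 4, both $p$ and $w$ belong to $L$, and $w$ is light. Then $w$ is detachable, a contradiction. Hence the nodes of $L$ have no children in $B$, and step 2(c) preserves (J). When $B$ becomes empty, the list is a topological ordering of a dag isomorphic to $M$, which from now on we call $G$.

*The parents.* Let $P=\Pi(y)$, and assume inductively that $H$ and $G$ coincide on the predecessors of $y$. We claim that, whenever a node $x$ is visited in step 3(b), the set $B$ is ancestral, contains $P$, and has no node later than $x$ outside $An(P)$. This is true at the first visit.

If $x$ has a child in $B$, that child is later than $x$. So $x\in An(P)$, and $x$ is kept. If $x$ has no child in $B$, then, since $An(P)\subseteq B$, it belongs to $An(P)$ exactly when it belongs to $P$. By Proposition 6 it is kept exactly in that case, and otherwise its deletion leaves $B$ ancestral. This proves the claim, and shows that step 3(b) ends with $B=An(P)$. By Proposition 7, step 3(c) gives $y$ the parent set $P$. Therefore $H=G$.

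*The cost.* The following bounds hold whatever the answers are. Step 1 makes $O(n^{k+1})$ tests, and computing the ranks from the answers takes time $O(n^{k+2})$.

In step 2, each node enters $Q$ once in (a), and each successful call causes at most $k$ further insertions. There are thus at most $(k+1)n$ calls to Detach, with total cost $O(n^{k+1})$.

For each $y$, step 3(b) makes at most two tests for each of $O(n^k)$ pairs $(x,Z)$. Step 3(c) makes fewer than $3n$ tests for each of $O(n^{k-1})$ sets $Z$. To compute $F_Z$, link by a path the members of each family that lie outside $Z$. This gives, in time $O(n^2)$, a subgraph of $\Gamma(B)-Z$ with the same components, from which a graph search extracts $F_Z$. Over all $y$, step 3 uses $O(n^{k+1})$ tests and $O(n^{k+2})$ time.

*The case $k=1$.* Replace $r(y)$ by the number of nodes $v$ with $An(v)\cap An(y)\ne\varnothing$. These are $y$ and the nodes marginally dependent on it (its relatives, in the terminology of Ref. 15), so all the numbers are found in time $O(n^2)$. Along an arc $x\to y$, every node counted for $x$ is counted for $y$. A second parent of $y$ is counted for $y$ and not for $x$. So Proposition 4 remains true, and no other property of the rank was used. Step 2 takes time $O(n^2)$, as shown above.

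In a simple graph no parent of $y$ is an ancestor of another. The parents of $y$ are therefore exactly the nodes that step 3(b) keeps by certification, and step 3(c) can be omitted. To know in constant time whether a visited node has a child in $B$, mark the parents of each node that is kept.

No node $v$ is marked twice. Otherwise two directed paths from $v$ to $y$ would begin with different arcs. The first node at which they meet again would have two distinct parents, each equal to $v$ or descended from it, and these parents would be marginally dependent. Step 3 thus takes time $O(n)$ for each $y$. ■

**Proof of Theorem 2.** Isomorphic dags agree on all tests. Conversely, if two $k$-simple graphs agree on the tests of order at most $k$, then KS1 returns the same dag for both. By Theorem 1, that dag is isomorphic to each of them. ■

**Proof of Theorem 3.** Split $U$ into a set $S$ of $t+1$ nodes and a set $T$ of $N$ nodes. Let $G_0$ have all the arcs from $S$ to $T$, and no others. It is simple. For $y\in T$ and $W\subseteq T\setminus y$ with $|W|=k$, obtain $G_{y,W}$ from $G_0$ by replacing the parent set of $y$ with $W$. In this dag $y$ is light and every other node has marginally independent parents, so it is $k$-simple. There are $N\binom{N-1}{k}$ such dags, and by (F3) none is isomorphic to $G_0$.

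Consider a test $I(a|Z|b)$ with $|Z|\le t$, and choose $s\in S\setminus Z$. In $G_0$ there are three cases.

1. If $\{a,b\}\cup Z\subseteq S$, the statement holds, because $S$ is ancestral and contains no arc.
2. If $a,b\in S$ and $Z$ meets $T$, it fails, because $Z$ contains a common child of $a$ and $b$.
3. If one of the two nodes, say $a$, is in $T$, it fails. Either $b\in S$ is adjacent to $a$, or $b\in T$ and $a\leftarrow s\to b$ is open.

Adding arcs within $T$ preserves case 1 and creates no independence, which justifies the last comment of Section V.

Now take $G_{y,W}$. Case 1 is unchanged. Case 2 still gives dependence, since $Z$ contains either a common child of $a$ and $b$ or the node $y$, which is a child of one. Case 3 is unchanged if $y\notin\{a,b\}$. Finally, let $a=y$, and suppose that some $w\in W$ lies outside $Z$. One of the trails
$$y\leftarrow b,\qquad y\leftarrow w\leftarrow b,\qquad y\leftarrow w\leftarrow s\to b$$
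is then open, according as $b=w$, $b\in S$, or $b\in T\setminus w$.

Hence the test can distinguish $G_{y,W}$ from $G_0$ only if $y\in\{a,b\}$ and $W\subseteq Z$. Each test therefore distinguishes $G_0$ from at most $2\binom tk$ of these dags, and from none if $t<k$.

For fixed random choices, the runs on $G_0$ and on $G_{y,W}$ coincide unless the run on $G_0$ makes a test that distinguishes them. The output is isomorphic to $G_0$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. So such a test is made with probability at least $1/3$. This forces $t\ge k$. Summing over $(y,W)$, the expected number $E$ of tests on $G_0$ satisfies
$$2\binom tk E\ \ge\ \frac13\,N\binom{N-1}{k}.\qquad ■$$

**Proof of Proposition 8.** If $M$ is isomorphic to a $k$-simple graph, then $H$ is isomorphic to $M$ by Theorem 1, and $k$-simple by Proposition 2. All the checks then succeed.

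Conversely, suppose that KS2 returns $H$. Two sets are d-separated exactly when all pairs of their nodes are, so step 4 and (F5) show that $H$ is an I-map of $M$. Let $G$ be isomorphic to $M$. As in the analysis of greedy search in Ref. 13, take a sequence from $G$ to $H$ given by (F4).

Suppose that the sequence contains an addition, and let the last one add $x\to y$ to a dag $H''$, giving $H'$. Only covered reversals follow. So $H'$ is isomorphic to $H$, and it is $k$-simple by step 2 and Proposition 2. By Proposition 1, $x$ and $y$ are d-separated in $H''$ by a set $Z$ with $|Z|<k$. Neither additions nor covered reversals create d-separations, so $I(x|Z|y)$ holds in $G$, and hence in $M$. But $x$ and $y$ are adjacent in $H$, and step 3 would have rejected.

The sequence therefore contains only covered reversals, and the $k$-simple graph $H$ is isomorphic to $M$. ■

**Proof of Proposition 9.** Let $S$ be a set of $n-2$ parentless nodes, each pointing to the two remaining nodes $x$ and $y$. This dag $G$ is simple. Let $G'$ be $G$ with the arc $x\to y$ added. A screen for this arc must contain all of $S$, and $|S|\ge k$. By Proposition 2, $G'$ is not isomorphic to a $k$-simple graph.

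A test not involving $y$ has the same answer in both dags, since $U\setminus y$ is ancestral and induces the same subgraph. For a test $I(a|Z|b)$ involving $y$, the set $S\cup y$ is complete in both moral graphs given by (F1), and $x$ is adjacent to every node of $S$ in both dags. So the answer is negative in both unless $\{a,b\}=\{x,y\}$. That pair is always dependent in $G'$, and it is dependent in $G$ unless $Z=S$. ■

## References

1. J. Pearl, *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*, Morgan Kaufmann, San Mateo, 1988.
2. P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction and Search*, Lecture Notes in Statistics **81**, Springer-Verlag, New York, 1993.
3. D. Geiger, A. Paz, and J. Pearl, "Learning simple causal structures," *Int. J. Intell. Syst.*, **8**, 231–247 (1993).
4. L.M. de Campos and J.F. Huete, "On the use of independence relationships for learning simplified belief networks," *Int. J. Intell. Syst.*, **12**, 495–522 (1997).
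5. D.M. Chickering, "Statistically efficient greedy equivalence search," in *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, 2020.
6. A. Sondhi and A. Shojaie, "The reduced PC-algorithm: Improved causal structure learning in large random networks," *J. Mach. Learn. Res.*, **20** (2019); arXiv:1806.06209.
7. M. Wienöbst and M. Liśkiewicz, "Recovering causal structures from low-order conditional independencies," in *Proceedings of the 34th AAAI Conference on Artificial Intelligence*, 2020; arXiv:2010.02675.
8. M. Kocaoglu, "Characterization and learning of causal graphs with small conditioning sets," in *Advances in Neural Information Processing Systems* **36**, 2023; arXiv:2301.09028.
9. K. Shiragur, J. Zhang, and C. Uhler, "Causal discovery with fewer conditional independence tests," in *Proceedings of the 41st International Conference on Machine Learning*, 2024; arXiv:2406.01823.
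10. M. Franquesa Monés, J. Zhang, and C. Uhler, "On the number of conditional independence tests in constraint-based causal discovery," arXiv:2603.21844, 2026.
11. S.L. Lauritzen, A.P. Dawid, B.N. Larsen, and H.-G. Leimer, "Independence properties of directed Markov fields," *Networks*, **20**, 491–505 (1990).
12. T. Verma and J. Pearl, "Equivalence and synthesis of causal models," in *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990.
13. D.M. Chickering, "Optimal structure identification with greedy search," *J. Mach. Learn. Res.*, **3**, 507–554 (2002).
14. J. Textor, A. Idelberger, and M. Liśkiewicz, "Learning from pairwise marginal independencies," in *Proceedings of the 31st Conference on Uncertainty in Artificial Intelligence*, 2015; arXiv:1508.00280.
15. A.G. Reisach, A. Chambaz, G. Blanchard, and S. Weichwald, "A topological sorting criterion for random causal directed acyclic graphs," arXiv:2605.06288, 2026.
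16. D. Dor and M. Tarsi, *A Simple Algorithm to Construct a Consistent Extension of a Partially Oriented Graph*, Technical Report R-185, Cognitive Systems Laboratory, UCLA, 1992.
17. E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash, "A recursive Markov boundary-based approach to causal structure learning," in *Proceedings of the KDD'21 Workshop on Causal Discovery*, PMLR **150**, 2021.
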